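# Extension of Lipschitz Convex Operators: Non-Simplicial Cones, Retractions and a Characterization of Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz convex function on a convex subset of a Banach space $X$ has a Lipschitz convex extension to $X$. We study the same question for operators that are convex with respect to a closed, pointed, solid, non-simplicial cone in a finite dimensional space. Let $D\subset X$ be closed and convex and contain an affine subspace of dimension 13. We prove that all Lipschitz convex operators on $D$ have such extensions if and only if there is a Lipschitz delta-convex retraction onto $D$ with a Lipschitz control function vanishing on $D$. (For nonreflexive $X$ the retraction takes values in the weak\* closure of $D$.) The best constants in the two conditions are equivalent. For a closed subspace the criterion is local complementation, so extension from all closed subspaces characterizes Hilbert spaces up to isomorphism. On a subspace that is not locally complemented, even the cones of decrease directions can fail to extend.

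**Key words:** Vector optimization, convex operator, extension, directional derivative, decrease direction, delta-convex mapping.

**AMS Subject Classification:** 90C29, 90C48, 46B20, 46A22

## 1. Introduction

Directional derivatives of convex operators have been studied since the work of Valadier [2], see also [3]. Topchishvili, Maisuradze and Ehrgott [1] proved their existence for closed normal cones in weakly complete spaces and used them to describe the cone of decrease directions. The theorems of [1] concern operators defined on the whole space, whereas an objective is often given only on a feasible set $D$.

For one Lipschitz criterion this makes no difference. If $f$ is convex and $L$-Lipschitz on $D$, then
$$x\mapsto\inf_{y\in D}\big(f(y)+L\|x-y\|\big)$$
is a convex $L$-Lipschitz extension [4]. For a simplicial cone, that is, a cone generated by a basis, the formula can be applied to each coordinate. For the Lorentz cone or the cone of positive semidefinite matrices the infimum need not exist. The simplest instance of the problem asks whether four Lipschitz convex functions with $f_1+f_2=f_3+f_4$ have Lipschitz convex extensions satisfying the same identity.

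Dominated extension of *linear* operators is equivalent to the least upper bound property of the range [5]. This does not decide our question, because we allow nonlinear extensions and a larger Lipschitz constant. Extension of continuous convex functions from subspaces is treated in [6–8]. The closest work known to us is that of Veselý and Zajíček [7], who extend delta-convex mappings by composing them with a delta-convex retraction.

Our main result, Theorem 2, is a converse to that method. Suppose that $D$ is closed and convex and contains a 13-dimensional affine subspace. If the Lipschitz convex operators for *one* non-simplicial finite dimensional cone can each be extended, then a single retraction $R$ and a single penalty function $\psi$ extend all of them, by the formula
$$F\circ R+\operatorname{Lip}(F)\,\psi\,e .$$
Here $e$ is a suitable interior point of the cone. The same $R$ and $\psi$ then work for every closed normal solid cone in every reflexive space. For Lipschitz maps without convexity, a linear extension operator is known to exist if one can extend uniformly into *all* finite dimensional spaces [10]. In our setting one three-dimensional range suffices.

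Section 2 contains preliminary facts. In Section 3 we encode countably many convex functions, together with their additive relations, in the directional derivatives of one operator. The construction is in the spirit of universality theorems for polytopes [11]. Section 4 proves the extension criterion. Section 5 treats subspaces, cones of decrease directions and the characterization of Hilbert space.

All spaces are real. We write $a_+=\max(a,0)$, and $C$ denotes constants that depend only on the range space and its cone.

## 2. Preliminary Facts

**Definition 1.** A pair $(Y,K)$ is *admissible* if $Y$ is a reflexive Banach space and $K\subset Y$ is a closed normal convex cone with nonempty interior. The cone is *dependent* if there are linearly dependent vectors generating distinct extreme rays of $K$.

Every closed pointed solid cone in a finite dimensional space gives an admissible pair. Such a cone is generated by its extreme rays, so it is dependent exactly when it is not simplicial.

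From now on $(Y,K)$ is admissible, $y\le y'$ means $y'-y\in K$, and convexity of operators refers to this order. We fix $e\in K$ such that $y\le\|y\|e$ for all $y$. By Krein's theorem $Y^*=K^*-K^*$. Hence a norm bounded decreasing family in $Y$ converges weakly, and by [1, Lemma 3] it converges in norm.

**Lemma 1.** *If $K$ is dependent, there are nonzero vectors $k_0,\dots,k_m,l_1,\dots,l_n$ on extreme rays, with $m\geq1$, such that*
$$\kappa:=k_0+k_1+\dots+k_m=l_1+\dots+l_n \tag{1}$$
*and $k_0$ belongs neither to $Y_k=\operatorname{span}(k_1,\dots,k_m)$ nor to $Y_l=\operatorname{span}(l_1,\dots,l_n)$.*

*Proof.* Take a minimal dependent set of generators of distinct extreme rays. Since $K$ is pointed, its linear relation has coefficients of both signs, and rescaling gives (1). By extremality each side has at least two terms. Minimality gives the last assertion. q.e.d.

Let $X$ be a Banach space, and let $P:X\to Y$ be a Lipschitz convex operator which is positively homogeneous on a subspace $Z$. Letting $s\to\infty$ in the inequality $P(x+z)\le(1-1/s)P(x)+P(x+sz)/s$, we obtain
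$$P(x+z)\le P(x)+P(z),\qquad x\in X,\ z\in Z. \tag{2}$$
Thus $P(x+sz)-sP(z)$ is bounded and decreasing in $s$, and the limit
$$P_z(x)=\lim_{s\to\infty}\big(P(x+sz)-sP(z)\big)$$
exists. The operator $P_z$ is convex, and $\operatorname{Lip}(P_z)\le\operatorname{Lip}(P)$. If $P$ is positively homogeneous on all of $X$, then $P_z(x)$ is the directional derivative $P'(z,x)$.

**Lemma 2.** *Let $z_0,z_1\in Z$, and let $Y_0$ be a subspace of $Y$. Suppose that $s\mapsto P(z_0+s(z_1-z_0))$ is piecewise affine on an open interval containing $[0,1]$, and that each jump of its derivative lies in $Y_0$ and on an extreme ray of $K$. Then $P_{z_1}-P_{z_0}$ takes its values in $Y_0$.*

*Proof.* Fix $x\in X$. We show that $P_z(x)$ is locally constant modulo $Y_0$ along the segment. Let $w,d\in Z$ satisfy
$$P(w+sd)=P(w)+sA+s_+k,\qquad |s|\le1,$$
where $k$ is zero or generates an extreme ray. By symmetry it suffices to prove that $P_p(x)-P_w(x)\in\mathbb Rk$ for $p=w+sd$, $0<s<1$.

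For $\beta>0$ put $\Delta_\beta=P_w(x+\beta d)-P_w(x)-\beta A$. Apply (2) at the point $x+\alpha w$ with $z=\beta(w+d)$, and at the point $x+\beta d+\alpha w$ with $z=\beta(w-d)$. As $\alpha\to\infty$ we get $0\le\Delta_\beta\le\beta k$. Hence $\Delta_\beta\in\mathbb Rk$.

The operator $P$ is additive on the cone generated by $w$ and $w+d$. By (2), the map $H(z)=P(x+z)-P(z)$ satisfies $H(z+z')\le H(z)$ for $z,z'$ in this cone. Consequently
$$P_p(x)\le H(\alpha w+\beta d)\le H\big((\beta/s)p\big),\qquad \alpha\ge\beta/s.$$
As $\alpha\to\infty$, the middle term tends to $P_w(x)+\Delta_\beta-\beta k$. As $\beta\to\infty$, the right side tends to $P_p(x)$. By normality, $P_p(x)-P_w(x)=\lim_\beta(\Delta_\beta-\beta k)\in\mathbb Rk$. q.e.d.

**Lemma 3.** *Let $F_0\le F$ be continuous operators on a convex set, with $F_0$ convex. If $F$ is convex in a relative neighbourhood of each point where $F\ne F_0$, then $F$ is convex.*

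*Proof.* Compose $F$ with an element of $K^*$ and restrict to a segment. The resulting function $g$ satisfies $2g(s)\le g(s-h)+g(s+h)$ at each interior point for all small $h$. Where $F=F_0$, this follows from $F\geq F_0$. If $g$ exceeded one of its chords, the inequality would fail at the last point of maximal excess. q.e.d.

**Definition 2.** Let $D\subset X$ be convex with $0\in D$. Let $V$ be a set of convex functions on $D$ that vanish at the origin, with $0\in V$. An *additive $\Lambda$-extension* of $V$ is a family of convex $\Lambda$-Lipschitz functions $\tilde f:X\to\mathbb R$, $f\in V$, such that $\tilde f|_D=f$ and
$$\widetilde{f+g}+\tilde0=\tilde f+\tilde g\qquad\text{whenever } f,g,f+g\in V.$$

**Lemma 4.** *If every countable subset of $V$ containing $0$ has an additive extension, then so does $V$. A constant that works for all these subsets works for $V$. If $[0,1]V\subset V$, then $\widetilde{sf}-\tilde0=s(\tilde f-\tilde0)$ for $0\le s\le1$.*

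*Proof.* Some constant $\Lambda$ works for all countable subsets, because a countable union of them is countable. Take pointwise limits of the extensions of the finite subsets, along an ultrafilter refining the order filter. This gives an additive $\Lambda$-extension of $V$. Finally, $s\mapsto(\widetilde{sf}-\tilde0)(x)$ is additive and bounded on $[0,1]$, hence linear. q.e.d.

## 3. Encoding a Family of Convex Functions in One Operator

In this section we show that an arbitrary extension of one suitable operator produces an additive extension of a whole family of functions.

**Theorem 1.** *Let $(Y,K)$ be admissible and $K$ dependent. Let $Z$ be a 12-dimensional subspace of a Banach space $X$, and let $D\ni0$ be convex with $D+Z=D$. Let $V\ni0$ be a countable set of 1-Lipschitz convex functions on $D$ that vanish at the origin and are invariant under translations by $Z$.*

*Then there is a convex $C$-Lipschitz operator $F:D\to Y$ with the following property. If $F$ has a Lipschitz convex extension $P:X\to Y$, then $V$ has an additive extension with constant $C(1+\operatorname{Lip}P)$. If $D$ is a subspace and $V$ consists of linear functionals, then $F$ is positively homogeneous.*

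*Proof.* We may assume $V\ne\{0\}$. Put $N=\operatorname{dist}(\cdot,Z)$, so that $|f|\le N$ for $f\in V$. By Auerbach's lemma and the Hahn–Banach theorem, there are twelve functionals of norm one on $X$ which are coordinates on $Z$. We group them as $(\zeta,t,\mu,\nu)\in(\mathbb R^3)^4$, write $t=(t_0,t_1,t_2)$, and put $r=t_0+t_1+t_2$.

To each countable index set used below we assign distinct unit vectors $b_\gamma\in\mathbb R^2$ with polar angles among $1,\frac12,\frac13,\dots$. Then for every $\gamma$,
$$\sup_{\gamma'\ne\gamma}|\langle b_\gamma,b_{\gamma'}\rangle|<1. \tag{3}$$

*Step 1. Vertices and edges.* Consider all pairs $c=(f,g)$ with $f,g,f+g\in V$. Put
$$y_{c,0}=0,\qquad y_{c,1}=f,\qquad y_{c,2}=f+g.$$
Let $o=(0,0)$, $d_o=(0,0,1)$, and $d_c=(b_c,0)$ for $c\ne o$.

A *vertex* is a triple $p=(\varepsilon,c,i)$ with $\varepsilon=\pm1$ and $i\in\{0,1,2\}$. We associate with it
$$\ell_p^0=\varepsilon\langle d_c,\zeta\rangle+t_i,\qquad \ell_p=\ell_p^0+y_{c,i},\qquad \hat p=(\varepsilon d_c,\mathbf e_i),$$
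where $\mathbf e_i$ is the $i$-th coordinate vector and $\hat p$ is a value of $(\zeta,t)$.

Call two vertices *adjacent* if they differ only in $i$, or if they have the same $i$ and exactly one of them has $c=o$. For adjacent $p,q$ we have $\ell^0_p(\hat p)=2$ and $\ell^0_p(\hat q)=1$. By (3),
$$\sup_{v\ne p,q}\ell_v^0<\max(\ell_p^0,\ell_q^0)\quad\text{on the segment }[\hat p,\hat q]. \tag{4}$$

The *edges* are the following ordered pairs of adjacent vertices:

- the vertical edges $((\varepsilon,c,i),(\varepsilon,c,i'))$ with $i<i'$;
- the horizontal edges $((1,o,0),(1,c,0))$ and $((-1,c,0),(-1,o,0))$ with $c\ne o$.

The *label* of an edge $\iota=(p,q)$ is the function $a_\iota=\ell_q-\ell_p$. A vertical label has the form $t_{i'}-t_i+f$ with $f\in V$. The two horizontal edges belonging to $c$ have the same label $\langle d_c-d_o,\zeta\rangle$. Thus all labels are convex. On $Z$ they are linear functions of $(\zeta,t)$, bounded by 2 in modulus on the convex hull of the points $\hat v$. Moreover, $a_\iota(\hat p)=-1$ and $a_\iota(\hat q)=1$.

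For each label $a$ and each edge $\iota$ define the linear functionals
$$u_a=\langle(b_a,-1),\mu\rangle,\qquad w_\iota=\langle(b_\iota,-1),\nu\rangle.$$
They act as switches. At $\mu=(0,0,M)$ all $u_a$ equal $-M$. At $\mu=(sb_a,s-\alpha)$ we have $u_a=\alpha$, while $\sup_{a'\ne a}u_{a'}\to-\infty$ as $s\to\infty$, by (3). The same holds for the $w_\iota$.

*Step 2. The operator.* We use the vectors of Lemma 1. Put
$$\phi=\sup_p\ell_p,\qquad \chi=\sup_a(u_a+a_+),\qquad \phi_j=\max(\chi,jr),\quad 1\le j\le m.$$
For an edge $\iota=(p,q)$ with label $a$, let $\rho_\iota$ be the maximum of the four convex functions
$$\sup_{v\ne p,q}\ell_v-\ell_p^0+N,\qquad \sup_{a'\ne a}(u_{a'}+a'_+)-u_a,\qquad m|r|-u_a,\qquad \tfrac12\sup_{\iota'\ne\iota}(w_{\iota'}-w_\iota).$$
Set $\hat\rho=\sup_\iota(w_\iota+\rho_\iota)$ and $\rho=\hat\rho_+$. Define
$$F_0=\phi\,k_0+\sum_{j=1}^m\phi_jk_j+\rho\,\kappa,\qquad
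F=F_0+\sum_{j=1}^n\ \sup_\iota\Big(\frac jn(w_\iota-\rho)-\frac{|a_\iota|}2\Big)_+\,l_j .$$
All functions under the suprema vanish at the origin and are $C$-Lipschitz. Hence $F$ is well defined and $C$-Lipschitz. It is positively homogeneous on $Z$, and on all of $D$ in the linear case. The operator $F_0$ is convex, and $F\ge F_0$.

If $F(x)\ne F_0(x)$, then $x$ lies in one of the relatively open convex sets $O_\iota=\{w_\iota>\rho\}$. On $O_\iota$ we have $\rho_\iota<0$. It follows that these sets are pairwise disjoint, and that $\phi=\ell_p+a_+$ and $\phi_j=u_a+a_+$ on $O_\iota$. Using (1), we obtain on $O_\iota$
$$F=\ell_pk_0+u_a(\kappa-k_0)+\sum_{j=1}^n\max\Big\{\rho,\ \rho+a,\ \frac a2+\frac jnw_\iota+\Big(1-\frac jn\Big)\rho\Big\}\,l_j. \tag{5}$$
This expression is convex. By Lemma 3, $F$ is convex.

*Step 3. Restrictions on an extension.* Let $P$ be a Lipschitz convex extension of $F$. Put $\mu_*=(0,0,2)$. For each label $a$ choose $\mu_a$ at which $u_a=m+1$ and $u_{a'}\le-2$ for all $a'\ne a$.

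Let $\nu_M=(0,0,M)$. If $(\zeta,t,\mu)$ ranges over a bounded set and $M$ is large, then $\hat\rho<0$ and $\sup_\iota w_\iota<0$ at the point $(\zeta,t,\mu,\nu_M)$ of $Z$. There $F=\phi k_0+\sum\phi_jk_j$, which does not depend on $M$. By Lemma 2, the operator
$$G(p,\mu)=P_{(\hat p,\mu,\nu_M)}$$
is the same for all large $M$. We claim three facts.

(a) *For adjacent $p,q$, the difference $G(q,\mu_*)-G(p,\mu_*)$ has values in $\mathbb Rk_0$. So does $G(q,\mu_a)-G(p,\mu_a)$ if $a(\hat p)=a(\hat q)$.*

Along the corresponding segment, slightly prolonged, the functions $\phi_j$ are constant, and $\phi=\max(\ell^0_p,\ell^0_q)$ by (4). Lemma 2 applies.

(b) *The difference $G(p,\mu_a)-G(p,\mu_*)$ has values in $Y_k$.*

Along this segment $\phi$ is constant and $\phi_j=\max(j,u_a+a(\hat p)_+)$. The $\phi_j$ break at distinct points, so Lemma 2 applies again.

(c) *If $\iota=(p,q)$ has label $a$, then $G(q,\mu_a)-G(p,\mu_a)$ has values in $Y_l$.*

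Choose $\nu'$ at which $w_\iota=\delta>0$ and $w_{\iota'}\le-M$ for $\iota'\ne\iota$. Put
$$z^\pm=\big(\tfrac12(\hat p+\hat q)\pm2\delta(\hat q-\hat p),\ \mu_a,\ \nu'\big),$$
so that $a(z^\pm)=\pm4\delta$. Consider the polygonal path with corners $(\hat p,\mu_a,\nu_M)$, $z^-$, $z^+$, $(\hat q,\mu_a,\nu_M)$.

Take first $\delta$ small and then $M$ large. By (4) at the midpoint and the choice of $\mu_a$, we have $\hat\rho<0$ at all four corners. By convexity $\hat\rho<0$ near the whole path in $Z$. There we also have $\phi=\ell_p+a_+$, $\phi_j=u_a+a_+$, and $w_{\iota'}<0$ for $\iota'\ne\iota$. Thus (5) holds near the path, with $\rho=0$.

Near the first side every maximum in (5) equals $0$, and near the third side it equals $a$. On the middle side the $j$-th maximum breaks at $a=\pm2\delta j/n$. These points are distinct, so each jump is a multiple of a single $l_j$. Lemma 2 gives (c).

*Step 4. Equal labels give equal increments.* Let $(p,q)$ and $(p',q')$ be edges with the same label $a$. The vertices $p,p'$ are joined by a chain of adjacent vertices on which $a$ is constant. For vertical edges any chain with fixed $i$ will do. For the two horizontal edges, $p$ and $p'$ are themselves adjacent. By (a) and (b), the operator
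$$[G(p,\mu_a)-G(p,\mu_*)]-[G(p',\mu_a)-G(p',\mu_*)]$$
has values in $\mathbb Rk_0\cap Y_k=\{0\}$. The same holds for $q,q'$. Therefore
$$[G(q,\mu)-G(p,\mu)]-[G(q',\mu)-G(p',\mu)]$$
is the same operator for $\mu=\mu_*$ and for $\mu=\mu_a$. By (a) and (c), its values lie in $\mathbb Rk_0\cap Y_l=\{0\}$.

Choose $y^*\in K^*$ with $\langle y^*,k_0\rangle=1$, and put
$$\sigma_p=\Big\langle y^*,\ G(p,\mu_*)-r\sum_{j=1}^m jk_j\Big\rangle .$$
These functions are convex and $C(1+\operatorname{Lip}P)$-Lipschitz on $X$. We have shown that, for an edge $(p,q)$, the function $\sigma_q-\sigma_p$ depends only on the label.

*Step 5. The additive extension.* At $z=(\hat p,\mu_*,\nu_M)$ we have
$$\sup_{v\ne p}\ell_v<\ell_p,\qquad \chi_+<r,\qquad \hat\rho<0,\qquad \sup_\iota w_\iota<0 .$$
These functions are Lipschitz on $D$ and positively homogeneous on $Z$. So for $x\in D$ the same inequalities hold at $x+sz$ for large $s$. It follows that $\sigma_p=\ell_p$ on $D$.

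For $f\in V$ and $c=(f,0)$ define
$$\tilde f=\tfrac12\big(\sigma_{(1,c,1)}+\sigma_{(-1,c,1)}\big)-t_1 .$$
This is a convex extension of $f$ with the required Lipschitz constant.

By Step 4 for the horizontal edges, $\sigma_{(1,c,0)}+\sigma_{(-1,c,0)}$ does not depend on $c$. For the vertical edges we may write
$$\sigma_{(\varepsilon,c,i')}-\sigma_{(\varepsilon,c,i)}=\tau_{ii'}(y_{c,i'}-y_{c,i}).$$
Hence $\tilde f-\tilde0=\tau_{01}(f)-\tau_{01}(0)$, and $\tau_{01}(f)+\tau_{12}(g)=\tau_{02}(f+g)$ whenever $f,g,f+g\in V$. Applying this identity to the pairs $(f,g)$, $(f+g,0)$, $(0,g)$ and $(g,0)$, we get
$$\tau_{01}(f+g)-\tau_{01}(f)=\tau_{12}(g)-\tau_{12}(0)=\tau_{01}(g)-\tau_{01}(0).$$
This is the required additivity. q.e.d.

## 4. Extension from Convex Sets

In this section $D$ is a nonempty closed convex subset of a Banach space $X$, and $D^{**}$ is its weak\* closure in $X^{**}$. If $X$ is reflexive, then $D^{**}=D$.

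**Definition 3.** A *controlled retraction* for $D$ with constant $\Lambda$ is a pair of $\Lambda$-Lipschitz maps $R:X\to D^{**}$ and $\psi:X\to\mathbb R$ such that $Rx=x$ and $\psi(x)=0$ for $x\in D$, and
$$x\mapsto\langle Rx,x^*\rangle+\psi(x)\quad\text{is convex for all }x^*\in X^*\text{ with }\|x^*\|\le1 .$$

In the terminology of [9], $R$ is delta-convex with control function $\psi$. Equivalently, for every convex combination $x=\theta x_1+(1-\theta)x_2$,
$$\|\theta Rx_1+(1-\theta)Rx_2-Rx\|\le\theta\psi(x_1)+(1-\theta)\psi(x_2)-\psi(x). \tag{6}$$

Let $\operatorname{ret}(D,X)$ be the infimum of the constants of controlled retractions. Let $\operatorname{ext}_K(D,X)$ be the infimum of all $\Lambda$ such that each 1-Lipschitz convex operator $D\to Y$ has a $\Lambda$-Lipschitz convex extension to $X$. The infimum of the empty set is $\infty$.

**Theorem 2.** *Let $(Y,K)$ be admissible. Then $\operatorname{ext}_K(D,X)\le C\operatorname{ret}(D,X)$.*

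*Suppose in addition that $K$ is dependent and that $D$ contains an affine subspace of dimension 13. Then every Lipschitz convex operator $D\to Y$ has a Lipschitz convex extension to $X$ if and only if $D$ has a controlled retraction. Moreover,*
$$C^{-1}\operatorname{ret}(D,X)\le\operatorname{ext}_K(D,X)\le C\operatorname{ret}(D,X).$$

*Proof. Step 1. A retraction gives extensions.* Let $F:D\to Y$ be convex and 1-Lipschitz. We first extend it to $D^{**}$. For $x\in D^{**}$ put $D_x=\{x\}$ if $x\in D$, and $D_x=D$ otherwise.

Let $A\subset D^{**}$ be finite. By the principle of local reflexivity [12], the tuple $(x)_{x\in A}$ lies in the weak\* closure of
$$\{(Ux)_{x\in A}:\ U:\operatorname{span}A\to X\text{ linear},\ \|U\|\le1\}.$$
It also lies in the weak\* closure of $\prod_{x\in A}D_x$. By the separation theorem, these two convex sets have distance zero. Given $\varepsilon>0$, choose $U$ and $a_{A,\varepsilon}(x)\in D_x$ with $\|Ux-a_{A,\varepsilon}(x)\|\le\varepsilon$ for $x\in A$.

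Let $\bar F(x)$ be the weak limit of $F(a_{A,\varepsilon}(x))$ along an ultrafilter, as $A$ increases and $\varepsilon\to0$. Then $\bar F:D^{**}\to Y$ is convex, 1-Lipschitz and equal to $F$ on $D$.

Let $(R,\psi)$ be a controlled retraction with constant $\Lambda$. If $\Delta$ denotes the right side of (6), then
$$\bar F(Rx)\le\theta\bar F(Rx_1)+(1-\theta)\bar F(Rx_2)+\Delta e.$$
So $\bar F\circ R+\psi e$ is a convex extension of $F$ with Lipschitz constant at most $(1+\|e\|)\Lambda$. This is the usual composition argument for delta-convex mappings [7, 9].

*Step 2. Extensions give a linear operator.* Now make the additional assumptions, and suppose that all Lipschitz convex operators extend. After a translation, $D$ contains a 13-dimensional linear subspace. Since $D$ is closed and convex, it is invariant under this subspace. Using an Auerbach basis, write
$$X=X_0\times\mathbb R\times Z,\qquad D=\Omega\times\mathbb R\times Z,\qquad \dim Z=12,\quad 0\in\Omega.$$
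At the cost of absolute factors we use the sum norm on the product.

Apply Theorem 1 and Lemma 4 to the set of all 1-Lipschitz convex functions on $\Omega\times\mathbb R$ that vanish at the origin, regarded as functions on $D$. It has an additive extension with a finite constant $\Lambda\le C\operatorname{ext}_K(D,X)$. We restrict the extended functions to $X_0\times\mathbb R$ and put $\psi=\tilde0$.

By Lemma 4, the map $f\mapsto\tilde f-\psi$ extends to a linear operator $T$ on the space of differences of Lipschitz convex functions on $\Omega\times\mathbb R$, with $T1=1$. If $g$ is convex and $L$-Lipschitz, then
$$Tg+L\psi\ \text{ is a convex }\Lambda L\text{-Lipschitz extension of }g. \tag{7}$$
In particular,
$$|Tg(x,t)-g(0,t)|\le2\Lambda L\|x\|,\qquad x\in X_0,\ t\in\mathbb R. \tag{8}$$

A bounded convex function on a line is constant. So $\psi$ does not depend on $t$, and $Tg(x,\cdot)$ is convex. By (8), we obtain two facts for Lipschitz convex $g$:

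- If $g$ does not depend on $t$, then neither does $Tg$.
- If $g(0,t)$ is constant for $t\le0$, then $Tg(x,\cdot)$ is nondecreasing.

*Step 3. A positive operator.* Let $\mathcal B$ be the space of bounded functions $u=f_1-f_2$ on $\Omega$, where $f_1,f_2$ are Lipschitz and convex. We construct a linear extension operator $S$ from $\mathcal B$ to functions on $X_0$. It will satisfy $S1=1$ and $Su\ge0$ for $u\ge0$, and
$$Su+Tf_2+L\psi\ \text{ will be convex and }\Lambda L\text{-Lipschitz if }\operatorname{Lip}f_1,\operatorname{Lip}f_2\le L. \tag{9}$$

Let $L,b>0$ and $|u|\le b$. Let $\eta:\mathbb R\to[0,1]$ be continuous, piecewise affine and compactly supported. For $\varepsilon>0$ choose a Lipschitz convex function $\Phi$ on $\mathbb R$ such that, in the sense of measures,
$$\Phi''+s\eta''\ge(\eta')^2/(2\varepsilon)\qquad\text{for all }s\in[-b,b]. \tag{10}$$
Then $\eta(t)s+\varepsilon s^2+\Phi(t)$ has positive semidefinite distributional Hessian on the strip $[-b,b]\times\mathbb R$. It is therefore a supremum of affine functions whose slopes in $s$ lie in $[-2\varepsilon b,1+2\varepsilon b]$. Substituting $s=f_1-f_2$, we see that
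$$g_\nu(x,t)=\eta(t/\nu)u(x)+f_2(x)+\Phi(t/\nu)+\varepsilon q(x),\qquad q=u^2+2b(f_1+f_2),$$
is convex for every $\nu\in\mathbb N$. The function $q$ is Lipschitz, and it is convex for the same reason. Thus $T$ can be applied to $\eta(t/\nu)u(x)$. Since $\eta u+f_2=\eta f_1+(1-\eta)f_2$, we have $\operatorname{Lip}g_\nu\le L+\varepsilon\operatorname{Lip}q$ for large $\nu$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $\tau\in\mathbb R$ put
$$S_{\eta,\tau}u(x)=\lim_{\nu,\mathcal U}\,T[\eta(\cdot/\nu)u](x,\nu\tau).$$
By (8), $T[\Phi(\cdot/\nu)](x,\nu\tau)\to\Phi(\tau)$. Apply (7) to $g_\nu$, pass to the limit in $\nu$, and let $\varepsilon\to0$. This shows that $S_{\eta,\tau}u$ is finite and satisfies (9). It equals $\eta(\tau)u$ on $\Omega$, and it is linear in $u$ and additive in $\eta$. By (7) and (9) it is $2\Lambda L$-Lipschitz, so
$$|S_{\eta,\tau}u(x)|\le b+2\Lambda L\|x\|. \tag{11}$$

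Let $\eta_k(t)=(1-|t-2k|)_+$ for $k\ge1$. Every finite sum of distinct $\eta_k$ has values in $[0,1]$. By (11), the finite subsums of $\sum_kS_{\eta_k,0}u(x)$ are uniformly bounded. Hence
$$S_{\eta_k,0}u(x)\to0. \tag{12}$$
Define $Su=\lim_{k,\mathcal U}S_{\eta_k,2k}u$. This is a linear extension operator satisfying (9). Taking $u=f_1=1$ and $L\to0$ gives $S1=1$.

It remains to prove positivity. If $0\le u\le b$, then (10) is needed only for $s\in[0,b]$. For $\eta=\eta_k$ we may therefore take $\Phi=0$ on $(-\infty,2k-1]$ and
$$\Phi''=\frac1{2\varepsilon}\mathbf 1_{[2k-1,2k+1]}+2b\,\delta_{2k},$$
where $\delta_{2k}$ is the Dirac measure. Then $\Phi(2k)=1/(4\varepsilon)$, and $g_\nu(0,t)$ is constant for $t\le0$. By Step 2, $Tg_\nu(x,2k\nu)\ge Tg_\nu(x,0)$. The terms that do not depend on $t$ cancel, and in the limit
$$S_{\eta_k,2k}u(x)+\frac1{4\varepsilon}\ge S_{\eta_k,0}u(x).$$
This time let $\varepsilon\to\infty$. By (12), $Su(x)\ge0$.

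*Step 4. The retraction.* Fix $x\in X_0$, and let $b_j=\min(\|\cdot\|,j)\in\mathcal B$. The numbers $Sb_j(x)$ increase with $j$ and are at most $2\Lambda\|x\|$. Thus $S(b_{2j}-b_j)(x)\to0$.

The function $b_{2j}-b_j$ is nonnegative and equals $j$ outside $\Omega_j=\{y\in\Omega:\|y\|\le2j\}$. By positivity, for $h_j\in\mathcal B$,
$$h_j\le0\text{ on }\Omega_j\ \text{ and }\ \sup (h_j)_+=O(j)\quad\Longrightarrow\quad\limsup_jSh_j(x)\le0. \tag{13}$$

For $x^*$ in the unit ball of $X_0^*$ put
$$q_j=(2\|\cdot\|-6j)_+,\qquad u_j[x^*]=\max(x^*,\,2\|\cdot\|-6j)-q_j .$$
Then $u_j[x^*]=x^*$ on $\Omega_j$ and $|u_j[x^*]|\le6j$ on $\Omega$. Define
$$\langle R_0x,x^*\rangle=\lim_{j,\mathcal U}Su_j[x^*](x),\qquad \psi_0=\lim_{j,\mathcal U}(Tq_j+2\psi).$$
The first limit is bounded by $4\Lambda\|x\|$. By (13), it respects all linear relations among elements of the unit ball and is at most $\sup_\Omega x^*$. Hence it defines a point $R_0x\in\Omega^{**}$.

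For $x\in\Omega$ we have $R_0x=x$ and $\psi_0(x)=0$. By (7) and (9) with $L=2$, the functions $\psi_0$ and $\langle R_0(\cdot),x^*\rangle+\psi_0$ are convex and $2\Lambda$-Lipschitz. So $R_0$ is $4\Lambda$-Lipschitz, and the map $(x,t,z)\mapsto(R_0x,t,z)$ together with $\psi_0(x)$ is a controlled retraction for $D$. Its constant is at most $C\operatorname{ext}_K(D,X)$. q.e.d.

The following application shows that a Lipschitz retraction alone is not enough, even in Hilbert space.

**Corollary 1.** *Let $(Y,K)$ be admissible and $K$ dependent, and let $1\le p\le\infty$. All Lipschitz convex operators from the positive cone of $\ell_p$ to $Y$ have Lipschitz convex extensions to $\ell_p$ if and only if $p=1$ or $p=\infty$.*

*Proof.* Put $\psi(x)=\|(-x)_+\|$. For $p=1$ take $Rx=x_+$, and for $p=\infty$ take $Rx=x+\psi(x)(1,1,\dots)$. Both pairs are controlled retractions.

Let $1<p<\infty$, and suppose that there is a controlled retraction with constant $\Lambda$. Fix $s\in\mathbb N$ and choose $d$ with $\Lambda(s/d)^{1/p}\le1/6$. Restrict to the first $2d+s$ coordinates, project onto them, and average over their permutations. This gives a controlled retraction $(R,\psi)$ for the orthant, with the same constant, such that $R$ commutes with permutations.

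Consider points $x$ whose first $d$ coordinates equal 1, whose next $d$ coordinates equal 3, and whose last $s$ coordinates lie in $\{-1,1,3\}$. We have $\|Rx-x_+\|\le\Lambda s^{1/p}$. By symmetry, $|(Rx)_k-x_k|\le1/6$ whenever $x_k>0$.

If $x_k=1$ is one of the last $s$ coordinates, then (6) and $R\ge0$ give
$$\tfrac12\psi(x+2\mathbf e_k)+\tfrac12\psi(x-2\mathbf e_k)-\psi(x)\ge\tfrac12\big(3-\tfrac16\big)-\big(1+\tfrac16\big)=\tfrac14 .$$
Start with all of these $s$ coordinates equal to 1, and change them one at a time, each time choosing the sign that gives the larger $\psi$. We reach a point where $s/4\le\psi\le\Lambda s^{1/p}$. This is impossible for large $s$. Theorem 2 completes the proof. q.e.d.

## 5. Subspaces and the Cone of Decrease Directions

Let $E\ne\{0\}$ be a closed subspace of a Banach space $X$. Denote by $\lambda(E,X)$ the infimum of the norms of linear operators $X\to E^{**}$ that are the identity on $E$. The subspace is *locally complemented* if $\lambda(E,X)<\infty$, see [15, 16]. For reflexive $E$ this number is the relative projection constant.

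We use a theorem of Lindenstrauss [13], see also [14, Chapter 7]: if a $\Lambda$-Lipschitz map $X\to E^{**}$ is the identity on $E$, then $\lambda(E,X)\le\Lambda$. We also use [1, Theorem 2]: the cone of decrease directions of a continuous convex operator $P$ at $x$ is
$$K(P,x)=\{h:\ P'(x,h)\in-\operatorname{int}K\}. \tag{14}$$

**Theorem 3.** *Let $(Y,K)$ be admissible and $K$ dependent.*

1. *We have $C^{-1}\lambda(E,X)\le\operatorname{ext}_K(E,X)\le C\lambda(E,X)$.*
2. *If $E$ is not locally complemented, there is a Lipschitz, positively homogeneous, convex operator $F:E\to Y$ that has no continuous convex extension to $X$, even locally at the origin.*
3. *If $E$ is not locally complemented and $\dim Y<\infty$, there is a Lipschitz convex operator $F:E\to Y$ such that no continuous convex operator $P:X\to Y$ satisfies*
$$K(P,x)\cap E=K(F,x)\qquad\text{for all }x\in E. \tag{15}$$

*Proof.* 1. A bounded linear operator $X\to E^{**}$ fixing $E$ is a controlled retraction with $\psi=0$. Together with Lindenstrauss' theorem this gives $\operatorname{ret}(E,X)=\lambda(E,X)$. Theorem 2 yields the upper estimate, and also the lower one if $\dim E\ge13$. Otherwise $\lambda(E,X)\le12$ and $\operatorname{ext}_K(E,X)\ge1$.

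2. Choose a 12-dimensional subspace $Z\subset E$, and let $V$ be the unit ball of its annihilator $Z^\perp\subset E^*$. Suppose that $V$ has an additive extension. By Lemma 4 we obtain a bounded linear extension operator $T$ from $Z^\perp$ to the Lipschitz functions on $X$. Since $Z^\perp$ has finite codimension, the Hahn–Banach theorem gives such an operator on all of $E^*$. The formula $\langle Rx,x^*\rangle=Tx^*(x)$ then defines a Lipschitz map $X\to E^{**}$ fixing $E$. This contradicts Lindenstrauss' theorem.

By Lemma 4, some countable subset of $V$ containing $0$ has no additive extension. The corresponding operator $F$ of Theorem 1 has no Lipschitz convex extension.

Suppose that $P$ is continuous and convex on a ball about $0$ in $X$ and agrees with $F$ on the part of $E$ in this ball. The difference quotients of $P$ at $0$ are monotone and order bounded, so $P'(0,\cdot)$ exists. It is a sublinear extension of $F$. For small $h$,
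$$-P(-h)\le P'(0,h)\le P(h).$$
By normality $P'(0,\cdot)$ is bounded near the origin, and by sublinearity and normality it is Lipschitz. This is a contradiction.

3. Identify $Y$ with a finite dimensional subspace of $E$, and write $X=X_1\times Y$ and $E=E_1\times Y$. Then $E_1$ is not locally complemented in $X_1$. Take $F_1:E_1\to Y$ from part 2, and put $F(x,y)=F_1(x)+y$. Suppose that $P$ satisfies (15).

For $x\in E_1$ and $y\in Y$ put $h=(x,-F_1(x))$ and $\xi_s=(0,y)+sh$. For $s,\varepsilon>0$ we have
$$F'\big(\xi_s,\pm h-(0,\varepsilon e)\big)=-\varepsilon e .$$
By (14), (15) and the continuity of $P'(\xi_s,\cdot)$, we get $P'(\xi_s,\pm h)\le0$. The sum of these two derivatives is nonnegative, so both vanish. Thus $P(\xi_1)=P(\xi_0)$, which means that
$$P(x,y)=\Theta(y+F_1(x))\ \text{ on }E,\qquad\text{where }\Theta=P(0,\cdot).$$

The convex operator $\Theta:Y\to Y$ is differentiable at some point $y_0$, since $Y$ is finite dimensional. Let $A$ be its derivative there. By (15), the preimage of $-\operatorname{int}K$ under $A$ is $-\operatorname{int}K$. This set contains no line, so $A$ is invertible and $A^{-1}K=K$. Therefore
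$$x\mapsto A^{-1}P'\big((0,y_0),(x,0)\big)$$
is a Lipschitz convex extension of $F_1$ to $X_1$, a contradiction. q.e.d.

**Corollary 2.** *Let $K$ be a closed pointed solid convex cone in a finite dimensional space $Y$, and let $X$ be a Banach space. Every Lipschitz convex operator from every closed subspace of $X$ to $Y$ has a Lipschitz convex extension to $X$ if and only if $K$ is simplicial or $X$ is isomorphic to a Hilbert space.*

*Proof.* For a simplicial cone, extend each coordinate. Otherwise, by Theorem 3, the property holds exactly when every closed subspace of $X$ is locally complemented. This characterizes the spaces isomorphic to Hilbert spaces, by Fakhoury's form [15] of the theorem of Lindenstrauss and Tzafriri [17]. q.e.d.

## 6. Conclusions

For finite dimensional criterion spaces, we have solved the extension problem for Lipschitz convex operators on all closed subspaces and on all closed convex sets containing a 13-dimensional affine subspace. Simplicial cones impose no restriction. All other closed pointed solid cones impose the same restriction, the existence of a controlled retraction. The same criterion holds for closed normal solid cones in reflexive spaces whose extreme rays are linearly dependent.

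The number 13 has not been optimized. For an arbitrary closed convex set $D$ the criterion is sufficient, and we do not claim that it is necessary.
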